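# Queueing Stability and the Choice of Kernel in Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized smoothed approximate linear program (RSALP) of Bhat, Farias and Moallemi fits a cost-to-go function with a kernel, and was demonstrated on a queueing network with unbounded buffers. We ask whether its greedy policy keeps such a network stable. With the Gaussian kernel it never does. On a class of networks that includes the original example, the queues diverge almost surely for every load, sample, bandwidth and regularization parameter. Laplace, Matérn and all other scale mixtures of Gaussians can also destabilize the M/M/1 queue, even under the idealized sampling distribution. The Gaussian failure comes from a sign pattern in the dual solution, and the same pattern yields a remedy. We add to the Gaussian kernel one term, which does not depend on the network. The unmodified algorithm then stabilizes every subcritical network in the class, for every sample, and retains a dimension-independent approximation guarantee.

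## 1. Introduction

Bhat, Farias and Moallemi (2012) proposed the RSALP as a form of approximate dynamic programming (ADP) that needs no hand-built basis functions. The user supplies a kernel and a sample of states, solves a quadratic program, and acts greedily with respect to the result. Their theory bounds a weighted approximation error on a finite state space. Their experiment applies a Gaussian kernel to a queueing network on $\mathbb Z_+^4$, and reports a smaller long-run average queue length than Max-Weight scheduling.

Long-run performance depends on states that a weighted error barely sees. Bursts of arrivals eventually carry the network beyond any finite sample, and the policy must then bring it back. Whether a kernel policy does so appears not to have been studied. The closest work falls into three groups.

**Linear programming methods.** The guarantees of de Farias and Van Roy (2003, 2004) and Desai et al. (2012), on which the RSALP builds, concern discounted cost. They neither imply nor exclude stability.

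**Unstable computed policies.** Chen and Meyn (1999) showed that value iteration can produce destabilizing policies, and that starting it from a Lyapunov function prevents this. Ayesta et al. (2025) prove that local learning rules such as Q-learning can be unstable on infinite state spaces. Pavse et al. (2024) and Wigmore et al. (2024) describe the instability of neural policies that extrapolate poorly. We show that for the RSALP, the direction of the extrapolation error is forced by the program.

**Stability by construction.** One can hand control to a known stabilizing policy outside a finite set (Liu et al., 2022; Wigmore et al., 2024), or plan afresh at every visited state (Shah et al., 2020). We obtain stability from the kernel alone, with no switching, no replanning, and no assumption on the quality of the fit.

Our contributions are as follows.

- **Instability for every sample.** Far from the sample, the Gaussian RSALP policy reverses the priorities of Max-Weight. It is transient at every load, and its long-run average cost in the original example is infinite.
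- **Instability for all radial kernels.** For every scale mixture of Gaussians, there are geometric state-relevance weights for which the RSALP destabilizes the M/M/1 queue. This happens without sampling error and for all small regularization parameters.
- **A kernel that always stabilizes.** We give a kernel for which a sample of radius $R$ yields average queue length $O(R^{1+8\epsilon})$, for any fixed $\epsilon\in(0,1/8]$. It approximates at least as well as the Gaussian kernel. To our knowledge, this is the first stability guarantee for a sampled approximate linear program that holds for every sample.

Section 2 describes the models and the structure of RSALP solutions. Section 3 treats decaying kernels and Section 4 the stabilizing kernel. Section 5 returns to the original example, and Section 6 concludes.

## 2. Formulation

### 2.1. Preliminaries

The state space is $\mathcal S=\mathbb Z_+^n$, with unit vectors $e_i$. The action set is finite, the transition probabilities are $P(x,x',a)$, the cost is $g(x)=\|x\|_1$, and the discount factor is $\alpha\in(0,1)$. The Bellman operator is $(TJ)(x)=g(x)+\alpha\min_a\mathsf E_{x,a}[J(X')]$, and $J^*$ is the optimal cost-to-go function. For a signed measure $m$ we write $mJ=\sum_x m(x)J(x)$.

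A stationary policy is *greedy* for $J$ if it minimizes $\mathsf E_{x,a}[J(X')]$ at every $x$, with ties broken arbitrarily. It is *transient* if $\|X_t\|_1\to\infty$ almost surely from every initial state. We use two conditions.

- **(A1)** Each transition adds, removes or moves at most one job. There is a $p>0$ with $P(x,x+e_1,a)\ge p$ for all $x,a$.
- **(A2)** There is a $\delta_0>0$ with $\min_a\mathsf E_{x,a}\|X'\|_2^2-\|x\|_2^2\le 2-\delta_0\|x\|_2$ for all $x$.

The first, assumed throughout, says that arrivals cannot be switched off. The second is the usual Max-Weight drift condition. We have two models in mind.

**Networks.** The queues are partitioned into routes. The first queues of the routes form the set $\mathcal E$ of *entry queues*, and $1\in\mathcal E$. In each period exactly one event occurs: an arrival at $i\in\mathcal E$, with probability $p_i>0$, or a service token for queue $i$, with probability $q_i>0$.

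Each queue belongs to one server, and an action assigns each server to one of its queues, possibly an empty one. A token for a nonempty assigned queue $i$ changes the state by $d_i=e_j-e_i$ if $j$ follows $i$ on its route, and by $d_i=-e_i$ if $i$ is last. We assume that each server either has an additional idle action or owns the last queue of a route of length at least two. The load of a server is the sum, over its queues $i$, of the arrival probability of the route divided by $q_i$. The *M/M/1 queue* is the case $n=1$ with $p_1<q_1$.

**Routing systems.** There are $n\ge2$ queues, each with its own server that never idles. In each period, each queue receives an arrival with probability $p_0>0$ or a service token with probability $q>p_0$. With the remaining probability $p_f=1-n(p_0+q)>0$, a flexible job arrives, and the action chooses its queue. The load is $(np_0+p_f)/(nq)$.

Both models satisfy (A1), with $p$ the smallest event probability. Both satisfy (A2) when all loads are below one (Appendix B).

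### 2.2. Primal Formulation

Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, let $\nu$ and $\pi$ be distributions on $\mathcal S$, and put $\kappa=2/(1-\alpha)$. Eliminating the slack variables from the RSALP leaves the objective
$$F_\pi(J)=\nu J-\kappa\,\pi(J-TJ)^+ .$$
Bhat et al. compute with a penalized program and analyze a constrained one:
$$\max_{f\in\mathcal H,\ b\in\mathbb R}\ F_\pi(f+b)-\tfrac\Gamma2\|f\|_{\mathcal H}^2, \tag{1}$$
$$\max_{\|f\|_{\mathcal H}\le C,\ |b|\le B}\ F_\pi(f+b). \tag{2}$$
Here $\Gamma,C>0$. In the sampled versions, $\pi$ and possibly $\nu$ are empirical distributions.

We write $\nu_\zeta(x)=(1-\zeta)^n\zeta^{\|x\|_1}$ for the geometric distribution. The *idealized* sampling distribution is $\pi^*=(1-\alpha)\sum_{t\ge0}\alpha^t\nu P_*^t$, where $P_*$ is the transition matrix of an optimal policy. Put $\Delta(J)=\nu J^*-F_{\pi^*}(J)$ and $r_J=J-g-\alpha P_*J$. The following estimate is essentially due to Desai et al. (2012), and is proved in Appendix B.

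**Lemma 1.** *If $J$ and $J^*$ are $\pi^*$-integrable, then*
$$\|J-J^*\|_{1,\nu}\le\nu(J^*-J)+\kappa\,\pi^*r_J^+\le\Delta(J).$$

### 2.3. Dual Formulation

Given a nonzero finite measure $\nu\ge0$ and finitely supported weights $\lambda_{y,a}\ge0$, define
$$m=\nu+\sum_{y,a}\lambda_{y,a}\big(\alpha P(y,\cdot,a)-\delta_y\big),\qquad (Km)(x)=\sum_y K(x,y)m(y). \tag{3}$$
The measure $m$ is the inflow minus the outflow of $\lambda$. We call $b+c\,Km$, with $c>0$, a *flow potential*.

Equation (13) of Bhat et al. says that their algorithm returns a flow potential, with $\nu$ and $\lambda$ supported on the sample. The same holds for any $\kappa$ for which their dual is feasible, and if their solver is stopped early. We also need the following version, proved in Appendix A.

**Proposition 1.** *Suppose that $\sum_y\nu(y)K(y,y)^{1/2}<\infty$, and that $\pi$ has finite support or $K$ is bounded. Then (1) and (2) have solutions. For every solution $\tilde J=f+b$ of (1) there is an $m$ as in (3), with $\lambda$ supported within the support of $\pi$, such that*
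$$\Gamma f=Km,\qquad m\mathbf 1=0,\qquad m(J-\tilde J)\ge F_\pi(J)-F_\pi(\tilde J) \tag{4}$$
*for all $\nu$-integrable $J$. Every solution of (2) satisfies the first relation for some such $m$ and some $\Gamma\ge0$.*

The proofs of Theorems 1, 2 and 4 show that $Km\ne0$ in their settings. There, solutions of (2) are flow potentials too.

Negative mass enters $m$ only through the terms $-\lambda_{y,a}\delta_y$. By (A1), each is accompanied by positive mass at least $\alpha p\lambda_{y,a}$ at $y+e_1$. Thus *the outermost coefficients in the direction of arrivals are positive*. A rapidly decaying kernel then makes the approximate cost fall as the queue grows, and a rapidly growing kernel makes it rise.

## 3. Decaying Kernels

### 3.1. The Gaussian Kernel

**Theorem 1.** *Let $K(x,y)=\exp(-\|x-y\|_2^2/h)$. Let $J$ be a flow potential with $\nu$ and $\lambda$ supported on $\{\|y\|_\infty\le R\}$, and use any greedy policy for $J$.*

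*(a) In a network, let $I(x)$ be the number of jobs outside the entry queues, and set*
$$L=\Big\lceil 2R+4+\tfrac{3h}2\ln\tfrac2{\alpha p}\Big\rceil,\qquad \mathcal T=\{x: x_i\ge 2I(x)+L\ \text{ for all } i\in\mathcal E\}.$$
*Once the state enters $\mathcal T$, it stays there and no entry queue is ever served again. For every integer $j\ge0$, the expected total time spent in $\{\|x\|_1\le j\}$ is at most $\ell p^{-\ell}$, where $\ell=|\mathcal E|(2j+L)$. In particular, the policy is transient.*

*(b) In a routing system with $p_0+p_f>q$, the policy is transient.*

We make three observations.

1. *Load.* Part (a) holds at arbitrarily light load. Part (b) involves no idling, and applies at loads arbitrarily close to $1/n$.
2. *Sampling effort.* For $N$ samples from $\nu_\zeta$ we have $R=O(\log N)$ with high probability. The total time spent in any fixed bounded set is then at most polynomial in $N$.
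3. *Other fitting methods.* On some systems, no method of choosing the coefficients of a Gaussian expansion can help, as the next result shows.

**Proposition 2.** *Consider one queue with three operating modes, in which the probabilities of a step up and a step down are $(0.2,0.1)$, $(0.2,0.3)$ and $(0.5,0.4)$. This system satisfies (A1) and (A2). Every greedy policy for a nonzero finite sum $f(x)=\sum_jc_j\exp(-(x-y_j)^2/h_j)$ is transient.*

*Proof.* The second mode gives (A2). After merging equal terms, the term with the largest $h_j$, and among these the largest $y_j$, dominates as $x\to\infty$. So $f$ eventually has constant sign and $f(x+1)/f(x)\to0$. If mode $a$ steps down with probability $q_a$, then $\mathsf E_{x,a}[f(X')]=(q_a+o(1))f(x-1)$. For all large $x$, the policy therefore uses the first mode if $f$ is positive there and the third if $f$ is negative. Both have positive drift. ∎

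### 3.2. Other Radial Kernels

Call $K(x,y)=k(x-y)$ *radial* if $k(d)=\int_{(0,\infty)}e^{-t\|d\|_2^2}\,\Lambda(dt)$ for a probability measure $\Lambda$. By Schoenberg (1938), these are the normalized continuous functions of Euclidean distance that vanish at infinity and are positive definite in every dimension. They include the Laplace, Matérn and inverse multiquadric kernels.

**Theorem 2.** *In a network, let $\nu=\nu_\zeta$ and let $K$ be radial with $\sum_{d\in\mathbb Z^n}\zeta^{-\mathbf 1^\top d}k(d)<\infty$. Start from the empty state and use a greedy policy for any flow potential. With positive probability, no job is ever served.*

For heavier tails, every coefficient of $m$ affects the behavior at infinity, and the sign pattern is not enough. We use the optimality of $\lambda$ instead.

**Theorem 3.** *Consider the M/M/1 queue and any radial kernel. There is a $\zeta_0\in[0,1)$ with the following property. Let $\nu=\nu_\zeta$ with $\zeta\in(\zeta_0,1)$. For every sufficiently small $\Gamma>0$, and then every $\pi$ sufficiently close to $\pi^*$ in total variation, every greedy policy for a solution of (1) is transient.*

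The theorem covers the unsampled program $\pi=\pi^*$. Almost surely, it also covers the empirical distribution of $N$ draws from $\pi^*$ for all large $N$. If $k$ has no exponentially decaying upper bound, one can take $\zeta_0=0$.

### 3.3. Proof of Theorem 1

Greedy policies depend only on $f=Km$. Put $L_0=R+2+\frac h2\ln\frac2{\alpha p}$.

**Lemma 2.** *If $x_1\ge L_0$, then $f(x)>0$, and every possible transition $x\to x+d$ satisfies*
$$\Big|\frac h2\ln\frac{f(x+d)}{f(x)}+\langle x,d\rangle\Big|\le L_0 .$$

*Proof.* Write $f=W-U$, where $U=\sum\lambda_{y,a}K(\cdot,y)$. Then $W$ is a nonzero positive combination of Gaussians centered in $[0,R+1]^n$. If $z_1\ge L_0-1$ and $y_1\le R$, then
$$K(z,y+e_1)=K(z,y)\,e^{(2(z_1-y_1)-1)/h}\ge\frac2{\alpha p}K(z,y).$$
By (A1), $W(z)\ge2U(z)$, so $W(z)/2\le f(z)\le W(z)$. This applies to both $z=x$ and $z=x+d$.

For each center $y$ of $W$,
$$\frac h2\ln\frac{K(x+d,y)}{K(x,y)}+\langle x,d\rangle=\langle y,d\rangle-\tfrac12\|d\|_2^2 ,$$
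which has absolute value at most $R+2$. The same bound therefore holds with $W$ in place of $K(\cdot,y)$. Passing from $W$ to $f$ costs at most $\frac h2\ln2$. ∎

*Part (a).* Give a nonempty queue $i$ the index $q_i\big(f(x+d_i)/f(x)-1\big)$. Give empty queues and idling the index zero. When $f(x)>0$, a greedy action makes each server choose an option of smallest index.

Let $x\in\mathcal T$ and $\Theta=\exp(2(I(x)+L_0)/h)>1$. For $i\notin\mathcal E$ we have $-\langle x,d_i\rangle\le I(x)$, so by Lemma 2 the index of $i$ is below $\Theta$. For $i\in\mathcal E$ we have $-\langle x,d_i\rangle\ge I(x)+L$. Since $L\ge2L_0+\frac h2\ln\frac2p$, its index is at least
$$p\,e^{2(I(x)+L-L_0)/h}-1\ge2\Theta-1>\Theta .$$
Every server has an option other than an entry queue, so no entry queue is served. Hence entry queues cannot shrink, $I$ cannot grow, and the state stays in $\mathcal T$.

From any state with $\|x\|_1\le j$, a run of $2j+L$ arrivals at each entry queue takes $\ell$ periods and has probability at least $p^\ell$. It ends in $\mathcal T$ with $x_1>j$, after which the ball is never revisited. Start such a trial at the first visit to the ball, and again at the first visit after each failed trial has used its $\ell$ periods. There are at most $p^{-\ell}$ trials in expectation, and each contains at most $\ell$ visits.

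*Part (b).* The policy sends a flexible job to a queue $a$ minimizing $f(x+e_a)$. By Lemma 2, it chooses queue 1 whenever $x_1-\max_{a\ne1}x_a>2L_0$.

Consider the process that always chooses queue 1. Its first coordinate is at least $x_1+Z_t$, where $Z_t$ is a random walk with drift $p_0+p_f-q>0$. Each other coordinate is at most $x_a+Y_{a,t}$, where $Y_a$ is a stable queue started empty, so $Y_{a,t}/t\to0$. Thus $\inf_t(Z_t-\max_aY_{a,t})$ is almost surely finite. If the initial lead of queue 1 is large enough, then with positive probability it always exceeds $2L_0$. On this event the greedy process coincides with this process and diverges.

Arrivals create such a lead from any state with positive probability. Hence no state is recurrent, and every finite set is visited finitely often. ∎

### 3.4. Proof of Theorem 2

Let $f=Km$ and $c(x)=\sum_{d\le x}\zeta^{-\mathbf 1^\top d}k(d)$, where $d\le x$ is meant coordinatewise. Substituting $y=x-d$ gives $(K\nu)(x)=\nu(x)c(x)$. For fixed $y$, summability gives $k(x-y)/\nu(x)\to0$ as $\|x\|_1\to\infty$. Since $m-\nu$ has finite support,
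$$f(x)=\nu(x)\big(c(x)+o(1)\big).$$

Let $I(x)=0$ and let all entry coordinates tend to infinity. Then $c(x)$ tends to a positive limit. If the entry queue $i$ is followed by a queue $j$, then $\nu(x+d_i)=\nu(x)$, while $c(x+d_i)$ has a strictly larger limit, because the sum now also includes vectors with $j$th coordinate $1$. If $i$ is last on its route, the limit of $c$ is unchanged and $\nu(x+d_i)=\nu(x)/\zeta$.

In both cases $f(x+d_i)>f(x)$ once all entry coordinates are large enough. At such states each server strictly prefers idling, or an empty queue, to an entry queue. These states therefore form a closed set in which no job is served. A run of arrivals reaches it from the empty state. ∎

### 3.5. Proof of Theorem 3

It suffices to show that
$$f(x-1)>f(x)\quad\text{for infinitely many }x. \tag{5}$$
The server idles at each such $x$, so the queue never falls below $x$ after reaching it. Runs of arrivals ensure that every level is reached.

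If $k(j)=O(e^{-\theta j})$ for some $\theta>0$, take $\zeta_0=e^{-\theta}$. Then (5) follows from Section 3.4. From now on, assume that no such $\theta$ exists, and fix any $\zeta\in(0,1)$. We first show that $m$ has a positive first moment, and then deduce (5). Unmarked norms are those of $\mathcal H$.

**Step 1: the form of $J^*$.** By Poisson summation, the Fourier series of $d\mapsto e^{-td^2}$ on $\mathbb Z$ has a positive minimum. Integrating over $t$ shows that $K$ dominates a positive multiple of the identity kernel. Hence $\ell_2(\mathbb Z_+)\subset\mathcal H$, by the inclusion theorem of Aronszajn (1950).

Always serving minimizes the queue length on every sample path. So $J^*(x)=x+\alpha(p_1J^*(x+1)+q_1J^*(x-1))$ for $x\ge1$. This recursion has one characteristic root $\xi\in(0,1)$ and one above $1$, and $J^*$ grows linearly. Therefore
$$J^*(x)=\frac x{1-\alpha}+\text{constant}+w(x), \tag{6}$$
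where $w(x)$ is a multiple of $\xi^x$. In particular $w\in\mathcal H$.

**Step 2: the solution has large norm.** Choose $z$ with $J^*(z)-J^*(0)\ge2\|w\|+3$, and put $\tau=\nu(z)\le\nu(0)$. Since $\|f\|_\infty\le\|f\|$,
$$\|f+b-J^*\|_{1,\nu}\le\tau\quad\Longrightarrow\quad\|f\|\ge\|w\|+1. \tag{7}$$
The truncation $J^*\mathbf 1_{\{x\le j\}}$ lies in $\mathcal H$. It violates $J\le TJ$ only at $j$, and by at most $J^*(j+1)$. As $\nu$ and $\pi^*$ have finite means, some truncation $J_0$ has $\Delta(J_0)\le\tau/3$. Fix any $\Gamma$ with $\Gamma\|J_0\|^2/2\le\tau/3$, and let $\tilde J=f+b$ solve (1).

Below, $o(1)$ refers to $\|\pi-\pi^*\|_1\to0$. By (13) in Appendix A, the solutions $\tilde J$ are uniformly bounded for $\pi$ near $\pi^*$. Also $(J-TJ)^+\le2\|J\|_\infty$. Hence $F_\pi=F_{\pi^*}+o(1)$ at both $\tilde J$ and $J_0$. Optimality gives $F_\pi(\tilde J)\ge F_\pi(J_0)-\tau/3$, so $\Delta(\tilde J)\le2\tau/3+o(1)$. Lemma 1 and (7) give $\|f\|\ge\|w\|+1$ for $\pi$ near $\pi^*$.

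**Step 3: the first moment.** Since $F_\pi(J^*)=\nu J^*$, relation (4) and Lemma 1 give
$$m(J^*-\tilde J)\ge\Delta(\tilde J)-o(1)\ge-o(1).$$
By (4), we also have $m\mathbf 1=0$, $m\tilde J=\Gamma\|f\|^2$ and $mw=\Gamma\langle f,w\rangle$. Substituting (6),
$$\frac1{1-\alpha}\sum_y y\,m(y)\ge\Gamma\|f\|\big(\|f\|-\|w\|\big)-o(1)\ge\Gamma-o(1).$$
Fix $\pi$ close enough to $\pi^*$ that this is positive.

**Step 4: the tail of $f$.** Let $M(s)=\sum_{y\ge s}m(y)$. Then $M(0)=0$, $M(s)=\zeta^s$ for large $s$, and $\sum_{s\ge1}M(s)>0$ by Step 3. For $x\in\mathbb Z$ put $S(x)=\sum_{s\ge1}M(s)k(x-s)$. Summation by parts gives $\Gamma f(x)=S(x)-S(x+1)$ for $x\ge0$. Both $S$ and $f$ are bounded and tend to zero as $x\to\infty$.

Suppose that (5) fails. Then $f$ is eventually nondecreasing, hence eventually nonpositive. So $S$ is eventually nondecreasing, and $S(x)\le0$ for all $x\ge x_0$, say. Choose $\theta>0$ so small that
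$$A:=\sum_sM(s)-\sum_s|M(s)|(e^{\theta s}-1)>0 .$$
For $j\ge x_0$, let $\chi_j(x)=e^{-\theta|x-j|}$. Since $|\chi_j(d+s)-\chi_j(d)|\le(e^{\theta s}-1)\chi_j(d)$ and $k>0$,
$$\sum_{x\in\mathbb Z}\chi_j(x)S(x)=\sum_{d\in\mathbb Z}k(d)\sum_sM(s)\chi_j(d+s)\ge A\sum_dk(d)\chi_j(d)\ge A\,k(j).$$
The left side is at most $\|S\|_\infty\sum_{x<x_0}\chi_j(x)=O(e^{-\theta j})$. This contradicts the assumption on $k$, and proves (5). ∎

## 4. A Stabilizing Kernel

### 4.1. The Guarantees

Fix $\epsilon\in(0,1/8]$ and $\eta>0$, and put $\gamma=\frac12-\epsilon$. Define
$$u(x)=\|x\|_2+(1+\|x\|_1)^{1-\epsilon},\qquad v(x)=u(x)^\gamma\ge1,$$
$$K_\eta(x,y)=\exp\big(-\|x-y\|_2^2/h\big)+\eta\exp\big(v(x)v(y)\big).$$
Expanding the second exponential shows that it is a kernel. So the space of $K_\eta$ contains the Gaussian space $\mathcal H_0$, with no increase in norm (Aronszajn, 1950). The second term of $u$ ensures that an arrival increases $u$ appreciably, even at an empty queue.

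**Theorem 4.** *Assume (A1) and (A2). Let $J$ be a flow potential for $K_\eta$, with $\lambda$ supported on $\{\|y\|_1\le R\}$ for some $R\ge1$. Suppose that $\nu$ is supported on the same set, or that $\nu=\nu_\zeta$. Then every greedy policy satisfies, from every initial state,*
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathsf E\|X_s\|_1\le c\,R^{1+8\epsilon}.$$
*The constant $c$ depends only on $n,\alpha,p,\delta_0,\epsilon,\eta$ and, in the geometric case, $\zeta$.*

For the approximation guarantee, let $\nu$ be finitely supported or geometric. A draw from $\pi^*$ has at most as many jobs as a draw from $\nu$ plus a geometric number, so $\pi^*$ has an exponential moment. Since $v^2$ is sublinear, we can choose $\eta$, without knowing $\pi^*$, so that
$$\sum_x\pi^*(x)K_\eta(x,x)\le2. \tag{8}$$
For a function $\psi\ge1$, write $\|J\|_{\infty,1/\psi}=\sup_x|J(x)|/\psi(x)$ and $\beta(\psi)=\sup_{x,a}\mathsf E_{x,a}[\psi(X')]/\psi(x)$.

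**Theorem 5.** *Let $\nu$ be as above and assume (8). Let $\tilde J$ solve (2) with kernel $K_\eta$, where $\pi$ is the empirical distribution of $N$ independent draws from $\pi^*$. Then*
$$\mathsf E\|J^*-\tilde J\|_{1,\nu}\le\inf_{f,b,\psi}\ \|J^*-f-b\|_{\infty,1/\psi}\Big(\nu\psi+\frac{2(\pi^*\psi)(1+\alpha\beta(\psi))}{1-\alpha}\Big)+\frac{12C+4(1-\alpha)B}{(1-\alpha)\sqrt N},$$
*where the infimum is over $\|f\|_{\mathcal H_0}\le C$, $|b|\le B$, and $\psi\ge1$ with $\pi^*\psi$ and $\beta(\psi)$ finite. Under (A2), the long-run average cost of the greedy policy is finite for every sample, and its expectation is $O((\log N)^{1+8\epsilon})$.*

These results can be read as follows.

1. *Scope.* Theorem 4 covers every network and routing system with loads below one, and the queue of Proposition 2. The kernel uses neither the routes nor the rates. The constant does not depend on $N$, $\Gamma$, $\kappa$ or $h$.
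2. *Approximation.* The first term in Theorem 5 is the term that Bhat et al. obtain for the Gaussian kernel. Their sampling term contains $\|g\|_\infty$, which is infinite here, while our bound in expectation does not.
3. *The exponent.* Theorem 4 fails with any exponent below one. In the M/M/1 queue, put unit weight $\lambda$ on idling at $R$, and let $\nu$ have negligible mass. Let $\partial_y=e^{v(R)v(y)}-e^{v(R-1)v(y)}$. As $R\to\infty$, we have $\partial_R\to\infty$ and $\partial_{R+1}/\partial_R\to1$. Hence $Km(R)-Km(R-1)=\eta(\alpha-1+o(1))\partial_R<0$. The policy idles at $R$, and its average cost is at least $R$.

### 4.2. Proof of Theorem 4

We split $J$ into elementary functions, and show that one policy gives all of them negative drift.

A transition changes $u$ by at most $4$. By (A2) and concavity of the square root, some action $a_0(x)$ gives $\|\cdot\|_2$ drift at most $1/\|x\|_2-\delta_0/2$ at $x\ne0$. The increments of the second term of $u$ vanish at infinity. Write $DG(x)=\mathsf E_{x,a_0(x)}[G(X')]-G(x)$ and $\delta=\min(1,\delta_0/4)$. There is then a $u_0\ge8$ such that $Du(x)\le-\delta$ whenever $u(x)\ge u_0$.

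Put $\omega(x)=u(x)^{\gamma-1}$ and $c_0=\gamma\delta/32$. The next lemma is a standard exponential drift estimate (cf. Hajek, 1982).

**Lemma 3.** *If $u(x)\ge u_0$ and $0<s\,\omega(x)\le c_0$, then*
$$-4s\,\omega(x)e^{sv(x)}\le D[e^{sv}](x)\le-\tfrac{\gamma\delta}2s\,\omega(x)e^{sv(x)} .$$

*Proof.* Let $Z=s(v(X')-v(x))$. Concavity gives $\mathsf EZ\le-\gamma\delta s\omega(x)$. Also $|Z|\le4s\gamma(u(x)/2)^{\gamma-1}\le4s\omega(x)\le1$. Now use $Z\le e^Z-1\le Z+Z^2$ and $Z^2\le16c_0s\omega(x)$. ∎

**Decomposition.** By (3) and (A1), $Km$ is a nonzero finite combination, with nonnegative coefficients, of the functions $G$ below. We associate a function $\varphi$ with each.

| Type | $G$ | $\varphi(t)$ |
|---|---|---|
| (i) | $K_\eta(\cdot,y)$, where $\lVert y\rVert_1\le R+1$ | $e^{tv(y)}$ |
| (ii) | $K_\eta(\cdot,y+e_1)-(\alpha p)^{-1}K_\eta(\cdot,y)$, where $\lVert y\rVert_1\le R$ | $e^{tv(y+e_1)}$ |
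| (iii) | $K_\eta\nu_\zeta$ | $\sum_y\nu_\zeta(y)e^{tv(y)}$ |

In the rest of the proof, $c$ and $c'$ are positive constants, changing from line to line, that depend only on the parameters listed in the theorem. In all three cases $\varphi(0)=1$, and
$$\varphi(t')\ge e^{t'-t}\varphi(t)\quad(t'\ge t\ge0),\qquad|G(x)|\le c'\varphi(v(x)). \tag{9}$$

**Drift far from the sample.** Put $u_1=c_1R^{1+8\epsilon}$. We take $c_1\ge u_0$ sufficiently large, and $c,c'$ do not depend on it. We claim that
$$DG(x)\le-c\,\omega(x)\varphi(v(x))\qquad\text{if }u(x)\ge u_1. \tag{10}$$
Since $\omega\,\varphi(v)\ge u^{\gamma-1}e^{u^\gamma}\to\infty$, bounded errors can be absorbed by increasing $c_1$. The Gaussian part of $G$ is bounded by $1+(\alpha p)^{-1}$, so we need only consider the other part.

*Type (i).* Here $u(y)\le5R\le u(x)$. So $s=v(y)$ satisfies $s\ge1$ and $s\omega(x)\le u(x)^{-2\epsilon}\le c_0$, and Lemma 3 gives (10).

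*Type (ii).* Lemma 3 applies in the same way to $s=v(y+e_1)$ and to $s'=v(y)\le s$. It gives
$$D\big[e^{sv}-(\alpha p)^{-1}e^{s'v}\big](x)\le s\,\omega(x)e^{sv(x)}\Big(-\frac{\gamma\delta}2+\frac4{\alpha p}e^{-(s-s')v(x)}\Big).$$
We have $u(y+e_1)-u(y)\ge(1-\epsilon)(3R)^{-\epsilon}$, so $s-s'\ge cR^{\gamma-1-\epsilon}=cR^{-1/2-2\epsilon}$. As $\epsilon\le1/8$, we also have $\gamma(1+8\epsilon)\ge\frac12+2\epsilon$. Hence $(s-s')v(x)\ge c\,c_1^\gamma$. For large $c_1$, the bracket is at most $-\gamma\delta/4$, which gives (10). The same estimate shows that the non-Gaussian part of $G$ is positive when $u(x)\ge u_1$. Thus $G$ is bounded below, as are the functions of the other two types.

*Type (iii).* Call $y$ *far* if $v(y)\omega(x)>c_0$. If $y$ is far and $x'$ is $x$ or a successor of $x$, then
$$v(x')v(y)\le2v(x)v(y)\le c'u(y)^{\gamma/(1-\gamma)} .$$
This exponent is below one. So the far terms of $\sum_y\nu_\zeta(y)e^{v(x')v(y)}$ total at most a constant, uniformly in $x$. Applying Lemma 3 to the remaining terms bounds the drift of the whole sum by $-\frac{\gamma\delta}2\omega(x)\varphi(v(x))+c'$. This completes the proof of (10).

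**A global drift inequality.** By (9), $DG\le c_G:=c'\varphi((u_1+4)^\gamma)$ on $\{u<u_1\}$. Put $u_2=2^{1/\gamma}(u_1+4)$. If $u(x)>u_2$, then $v(x)-(u_1+4)^\gamma\ge v(x)/2$. So (9) and (10) give, for large $c_1$,
$$DG(x)\le-c\,\omega(x)e^{v(x)/2}c_G\le-c_G\,u(x).$$
On $\{u_1\le u\le u_2\}$ we have $DG\le0$. In all three regions, therefore,
$$DG(x)\le c_G\big(u_2-u(x)\big). \tag{11}$$

The level $u_2$ is the same for every $G$. Adding the inequalities (11) gives $DJ\le c_J(u_2-u)$ for some $c_J>0$. A greedy action gives $J$ no more drift than $a_0(x)$ does. Under the greedy policy, then,
$$\mathsf EJ(X_t)-J(X_0)\le c_J\sum_{s<t}\big(u_2-\mathsf Eu(X_s)\big). \tag{12}$$
These expectations are finite because jumps are bounded. Since $J$ is bounded below, dividing by $c_Jt$ shows that the upper limit of the time average of $\mathsf Eu(X_s)$ is at most $u_2$. Finally, $\|x\|_1\le\sqrt n\,u(x)$. ∎

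### 4.3. Proof of Theorem 5

We follow the one-sided Rademacher argument of Bhat et al., using second moments in place of uniform bounds. Let $J=f+b$ be a candidate in the infimum. It is feasible for (2). By Lemma 1, the inequality $r_{\tilde J}\le\tilde J-T\tilde J$, and the optimality of $\tilde J$,
$$\|\tilde J-J^*\|_{1,\nu}\le\nu J^*-F_\pi(J)+\kappa\sup_{J'}\,(\pi^*-\pi)r_{J'}^+ ,$$
where $J'$ ranges over the feasible set.

The expectation of $\nu J^*-F_\pi(J)$ is $\Delta(J)$. Since $|J-TJ|\le(1+\alpha\beta(\psi))\|J-J^*\|_{\infty,1/\psi}\,\psi$, this is at most the expression inside the infimum.

For $J'=f'+b'$ we have $r_{J'}(x)=\langle f',\Psi(x)\rangle+(1-\alpha)b'-g(x)$, where $\Psi(x)=K_\eta(\cdot,x)-\alpha\sum_yP_*(x,y)K_\eta(\cdot,y)$. From $\alpha\pi^*P_*\le\pi^*$ and (8), we get $(\pi^*\|\Psi\|_{\mathcal H}^2)^{1/2}\le2\sqrt2$.

Let $x^1,\dots,x^N$ be the sample and $\sigma_i$ independent random signs. The contraction lemma states that $\mathsf E\sup_t\sum_i\sigma_i\phi_i(t_i)\le\mathsf E\sup_t\sum_i\sigma_it_i$ for 1-Lipschitz $\phi_i$, with $t$ ranging over any subset of $\mathbb R^N$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Symmetrizing and applying it with $\phi_i(t)=(t-g(x^i))^+$ gives
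$$\mathsf E\sup_{J'}(\pi^*-\pi)r_{J'}^+\le\frac2N\,\mathsf E\Big[C\Big\|\sum_i\sigma_i\Psi(x^i)\Big\|_{\mathcal H}+(1-\alpha)B\Big|\sum_i\sigma_i\Big|\Big]\le\frac{4\sqrt2\,C+2(1-\alpha)B}{\sqrt N}.$$
Multiplying by $\kappa$ proves the approximation bound.

By Proposition 1, $\tilde J$ is a flow potential, so Theorem 4 applies under (A2). Because $\pi^*$ has an exponential moment, the sample radius satisfies $\mathsf ER^{1+8\epsilon}=O((\log N)^{1+8\epsilon})$. ∎

## 5. Case Study: The Four-Queue Network

The network of Bhat et al. has routes $1\to2$ and $4\to3$. One server owns queues 1 and 3, and the other owns queues 2 and 4. All four assignments are permitted at every state, so this is a network in the sense of Section 2.1.

Their experiment uses $h=100$, $\alpha=0.9$, and at most $15{,}000$ samples from $\nu_{0.9}$. By Theorem 1, the greedy policy from every such sample has infinite long-run average cost. This does not contradict their tabulated values, which are averages over $10{,}000$ periods. It shows that those values are not estimates of a finite steady-state mean.

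With probability at least $0.99$, no sampled coordinate exceeds $149$. Then $L\le\lceil302+150\ln(2/(0.9p))\rceil$, which is below $900$ if $p\ge0.05$. Ordinary fluctuations may take an extremely long time to build such queues. However, if both servers stop for long enough, arrivals carry the state into $\mathcal T$, and after the servers return the policy never starts another job.

The policy idles by assigning servers to empty queues. If that is forbidden, Theorem 1(a) no longer applies to this network. Theorem 1(b) shows that forbidding idling is not a general remedy.

## 6. Conclusions

Two kernels can be arbitrarily close on a given bounded set, and share an approximation guarantee, while one destabilizes a network for every sample and the other stabilizes it for every sample. Both outcomes follow from the positive mass that arrivals place at the edge of the dual solution. Two questions remain open.

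- **Intermediate tails.** Theorem 3 chooses $\zeta_0$ according to the kernel. We have not settled the case of a kernel that decays exponentially, but more slowly than the state-relevance weights.
- **Average-cost optimality.** The constants in Theorem 4 are large, and its bound grows with the sample radius. We do not know whether some fixed kernel makes the average cost approach the optimum as $N\to\infty$ and $\alpha\to1$.

## References

N. Aronszajn. Theory of reproducing kernels. *Transactions of the AMS*, 68:337–404, 1950.

U. Ayesta, S. Foss, M. Jonckheere, and V. Puricelli. On the instability of local learning algorithms: Q-learning can fail in infinite state spaces. arXiv:2510.25572, 2025.

N. Bhat, V. F. Farias, and C. C. Moallemi. Non-parametric approximate dynamic programming via the kernel method. Manuscript, October 2012.

R.-R. Chen and S. Meyn. Value iteration and optimization of multiclass queueing networks. *Queueing Systems*, 32:65–97, 1999.

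D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6):850–865, 2003.

D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29(3):462–478, 2004.

V. V. Desai, V. F. Farias, and C. C. Moallemi. Approximate dynamic programming via a smoothed linear program. *Operations Research*, 60(3):655–674, 2012.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

B. Liu, Q. Xie, and E. Modiano. RL-QN: A reinforcement learning framework for optimal control of queueing systems. *ACM TOMPECS*, 2022. arXiv:2011.07401.

B. S. Pavse, M. Zurek, Y. Chen, Q. Xie, and J. P. Hanna. Learning to stabilize online reinforcement learning in unbounded state spaces. *ICML*, 2024. arXiv:2306.01896.

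I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.

D. Shah, Q. Xie, and Z. Xu. Stable reinforcement learning with unbounded state space. arXiv:2006.04353, 2020.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37(12):1936–1948, 1992.

J. Wigmore, B. Shrader, and E. Modiano. Intervention-assisted policy gradient methods for online stochastic queuing network optimization. arXiv:2404.04106, 2024.

## A. Proof of Proposition 1

On any bounded subset of $\mathcal H\times\mathbb R$, only finitely many states contribute to $\pi(J-TJ)^+$. This is clear if $\pi$ has finite support. If $K$ is bounded, it holds because $J$ is uniformly bounded and $g\to\infty$. So $F_\pi$ is concave and continuous, and locally its penalty is a finite sum of maxima of continuous affine functions.

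Choose a finite set $\mathcal S_0$ with $\pi(\mathcal S_0)\ge3/4$. On $\mathcal S_0$ we have $J-TJ\ge(1-\alpha)b-c(1+\|f\|_{\mathcal H})$. Using this for $b\ge0$, and dropping the penalty for $b<0$, gives
$$F_\pi(f+b)\le c'(1+\|f\|_{\mathcal H})-|b|/2, \tag{13}$$
where $c'$ depends on $\pi$ only through $\mathcal S_0$. The objective of (1) is zero at the origin, so (13) bounds the set on which it is nonnegative. Weak compactness and weak upper semicontinuity give solutions of (1) and (2).

At a solution of (1), the subdifferential rule for finite maxima gives finitely supported $\lambda\ge0$ with $\sum_a\lambda_{y,a}\le\kappa\pi(y)$ and two further properties. First, the bound
$$F_\pi(J)\le\nu J-\sum_{y,a}\lambda_{y,a}\big(J(y)-g(y)-\alpha\mathsf E_{y,a}[J(X')]\big)=mJ+\sum_{y,a}\lambda_{y,a}g(y),$$
which holds for every $\nu$-integrable $J$, is an equality at $\tilde J$. Second, $m(f+b)-\frac\Gamma2\|f\|_{\mathcal H}^2$ is stationary in $f$ and $b$ at the solution. Together these give (4). For (2), the same rule places $Km$ in the normal cone of the ball at $f$, so $Km=\Gamma f$ for some $\Gamma\ge0$. ∎

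## B. Two Standard Estimates

*Proof of Lemma 1.* Let $V=J-J^*$, so that $r_J=V-\alpha P_*V$. Since $\pi^*(I-\alpha P_*)=(1-\alpha)\nu$, we have $\pi^*r_J=(1-\alpha)\nu V$. Likewise $\pi^*|r_J|\ge\pi^*(|V|-\alpha P_*|V|)=(1-\alpha)\nu|V|$. The first inequality follows from $|r_J|=2r_J^+-r_J$, and the second from $r_J\le J-TJ$. ∎

*Verification of (A2).* This is the argument of Tassiulas and Ephremides (1992). In a network with largest load $\rho<1$, put $w_i=-\langle x,d_i\rangle$. For each server let $W=\max(0,\max_iq_iw_i)$, with the inner maximum over its queues. The server can attain the value $W$: a queue with $w_i>0$ is nonempty, and if there is none, it can idle or choose a last queue, which is then empty.

The $w_i$ telescope along routes, so $\sum_{i\in\mathcal E}p_ix_i\le\rho\sum W$, where the last sum is over servers. The drift of $\|x\|_2^2$ is therefore at most $2-2(1-\rho)\sum W$. Telescoping also gives $\|x\|_\infty\le n\max_iw_i^+\le(n/p)\sum W$, and (A2) follows.

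In a routing system, choosing the shortest queue gives drift at most $1-2(q-p_0-p_f/n)\|x\|_1$. ∎
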